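# Controller Synthesis for Hyperproperties on Topologically Closed Classes of Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonakdarpour and Finkbeiner analyzed the complexity of synthesizing a memoryless controller for a fixed HyperLTL formula on three classes of plants: trees, acyclic graphs, and general graphs. We determine this complexity, up to polynomial-time reductions, for *every* class of transition graphs closed under pruning, subdivision, and smoothing, and for every fragment defined by its leading quantifier and number of alternations. Each class has one of seven types, three of which contain the classes studied before. The polynomial-hierarchy bounds known for acyclic plants extend to all flat plants, in which no state lies on two cycles. They extend no further: the subdivisions of any single non-flat graph, suitably pruned, are as hard for the alternating fragments as general graphs.

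## I. Introduction

In *controller synthesis*, we are given a finite *plant* whose transitions are either controllable or uncontrollable. We ask whether some controllable transitions can be disabled so that a specification holds. Information-flow specifications compare several executions, and they can be written in the logic HyperLTL [4], which quantifies over traces.

Bonakdarpour and Finkbeiner [1] showed that the cost of this problem, measured in the size of the plant, depends strongly on the plant's transition graph. It is at most NP on trees, ranges over the polynomial hierarchy on acyclic graphs, and grows by one exponential per quantifier alternation on general graphs. This leaves open which features of a graph cause the increases. For example, a single waiting loop already moves a plant into the general case.

We replace the three cases by a classification of all *shape classes*. These are the classes of graphs closed under deleting transitions, subdividing them, and undoing subdivisions. Five properties of a class decide its complexity:

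- It is *flat* if no state of any member lies on two cycles.
- It has *fans* if it contains trees with arbitrarily many leaves.
- It has *forks* if it contains trees with arbitrarily many binary choices side by side.
- It has *diamonds* if it contains arbitrarily long sequences of choices that merge again.
- It has *clocks* if it contains flat graphs with arbitrarily many cycles, at least one of which can be left. Terminal self-loops do not count.

Section IV gives the exact definitions, and Table I gives the result. The fragments (AE)$k$ and (EA)$k$ allow $k$ alternations, with a leading universal or existential block, respectively.

| Type | Shape class | $\mathrm A^*$ | $\mathrm E^*\mathrm A^*$ | (AE)$k$, $k\ge1$ | (EA)$k$, $k\ge2$ |
|---|---|---|---|---|---|
| 1 | flat; no fans, diamonds, or clocks | P | P | P | P |
| 2 | flat; fans; no forks, diamonds, or clocks | P | P | NP | NP |
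| 3 | flat; forks; no diamonds or clocks | NP | NP | NP | NP |
| 4 | flat; clocks; no forks or diamonds | P | NP | $\Sigma^p_{k+1}$ | $\Sigma^p_k$ |
| 5 | flat; diamonds, or both forks and clocks | NP | NP | $\Sigma^p_{k+1}$ | $\Sigma^p_k$ |
| 6 | not flat; no forks or diamonds | P | PSPACE | $(k{-}1)$-EXPSPACE | $(k{-}1)$-EXPSPACE |
| 7 | not flat; forks or diamonds | NP | PSPACE | $(k{-}1)$-EXPSPACE | $(k{-}1)$-EXPSPACE |

*Table I. Complexity of controller synthesis for fixed formulas. "P" denotes membership, and every other entry denotes completeness. The fragment $\mathrm E^*$ is always in NL [1, Theorem 9] and is omitted.*

Trees, acyclic graphs, and general graphs have types 3, 5, and 7. The classification strengthens the results of [1] for each of them.

- **Trees.** The NP upper bound for all fixed formulas holds on every flat class without diamonds and clocks.
- **Acyclic graphs.** The polynomial-hierarchy upper bounds hold on all flat plants, although these can have infinitely many traces.
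- **General graphs.** The lower bounds for the alternating fragments hold on every non-flat shape class, and one branching state suffices.

The universal fragment has a different boundary. It is in P on every class without forks and diamonds, flat or not, and NP-complete on all other shape classes.

We do not distinguish complexities inside P. We also do not classify, on all shape classes, fragments that bound the length of a quantifier block, such as $\mathrm E^*\mathrm A$ and $\mathrm{AE}^*$. Corollary 1 treats all individual alternating prefixes on flat classes with diamonds.

*Organization.* Section II fixes notation, and Section III gives an example. Section IV states the problem and the main theorem. Section V treats fans and forks, Section VI flat graphs, and Section VII non-flat graphs. Sections VIII and IX discuss related work and open questions.

## II. Preliminaries

### A. Plants

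**Definition 1.** A *plant* is a tuple $\mathcal P=\langle S,s_{init},\mathfrak c,\mathfrak u,L\rangle$. Here $S$ is a finite set of states, $s_{init}\in S$ is the initial state, $\mathfrak c,\mathfrak u\subseteq S\times S$ are disjoint sets of controllable and uncontrollable transitions, and $L:S\to2^{\mathsf{AP}}$ is a labeling. Every state has an outgoing transition.

We discard unreachable states and write $N=|S|$. The *frame* of $\mathcal P$ is the rooted graph $\langle S,s_{init},\mathfrak c\cup\mathfrak u\rangle$. A *path* of the plant is an infinite walk from $s_{init}$, and its *trace* is its sequence of labels. A path *shows* a proposition at time $t$ if its $t$-th state carries that proposition.

A *route* is a finite walk from $s_{init}$ without repeated states. An *out-tree* is a subgraph that is a tree directed away from $s_{init}$. Two of its states are *incomparable* if neither is an ancestor of the other.

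A state is *branching* if it has at least two outgoing transitions. It is *terminal* if its only outgoing transition is a self-loop. When we describe a frame, we leave terminal self-loops implicit. *Component* means strongly connected component.

A frame is *flat* if no state has two outgoing transitions that stay in its component. Each component is then a simple cycle or a single state without a loop. A cycle is *proper* unless it is a terminal self-loop, and an *exit* is a transition that leaves a cycle. A flat frame without proper cycles is *acyclic*.

A *cactus* is a flat frame in which each non-initial component is entered by exactly one transition. The *entry* of a cycle in a cactus is the state at which the cycle is first reached. Its *return transition* is the transition of the cycle that leads to the entry. Deleting all return transitions leaves a spanning out-tree. A *tree* is an acyclic cactus, and its terminal states are its *leaves*.

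### B. The Temporal Logic HyperLTL

A HyperLTL formula has the form $\varphi=Q_1\pi_1\ldots Q_r\pi_r.\,\psi$. Each $Q_i$ is $\forall$ or $\exists$, and $\psi$ is an LTL formula over atoms $a_{\pi_i}$ with $a\in\mathsf{AP}$. The quantifiers range over the traces of the plant, or equivalently over its paths. The body $\psi$ is evaluated on the chosen traces read synchronously. We write $\Diamond$ for "eventually".

The fragment (AE)$k$ consists of the formulas whose prefix has $k+1$ alternating, possibly empty, blocks, the first of which is universal. The fragment (EA)$k$ is dual. Thus $\mathrm A^*$, $\mathrm E^*\mathrm A^*$, and $\mathrm A^*\mathrm E^*$ are (AE)0, (EA)1, and (AE)1, and (AE)$k$ is contained in (EA)$(k{+}1)$.

Trace sets are nonempty, so quantifiers can be moved out of Boolean combinations. Hence each fragment is closed under conjunction, and restricting a quantifier by an LTL condition adds no alternation.

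Put $\exp_0(n)=n$ and $\exp_{j+1}(n)=2^{\exp_j(n)}$. The class $j$-EXPSPACE is defined by space $\exp_j(n^{O(1)})$, so 0-EXPSPACE is PSPACE. We use the following known facts.

- **(F1)** Every property of infinite words that is definable in first-order logic with the order on positions is definable in LTL [8]. Every LTL formula has an equivalent nondeterministic Büchi automaton [9].
- **(F2)** For every LTL formula $\psi$ there is an $h\ge2$ such that $xy^nz\models\psi$ iff $xy^{n+1}z\models\psi$, for all $n\ge h$, finite words $x,y$, and infinite words $z$. This is the aperiodicity of LTL [8].
- **(F3)** Model checking a fixed HyperLTL formula with $k$ alternations is in NL for $k=0$ and in $(k{-}1)$-EXPSPACE for $k\ge1$ [4], [5].
- **(F4)** The following problem $\mathrm{QBF}_k$ is $\Sigma^p_{k+1}$-complete [10]. An instance has variables $x_1,\dots,x_n$, partitioned into $X_0,\dots,X_k$, and $m\ge1$ *terms*, each a conjunction of three literals. It asks whether $\exists X_0\forall X_1\exists X_2\ldots Q_kX_k.\,\mu$ holds. Here $\mu$ is "some term is true" for odd $k$ and "no term is true" for even $k$.

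By (F1), we may specify the body of a formula by a first-order condition on positions.

## III. Motivating Example

The non-repudiation example of [1] synthesizes a trusted third party from a specification in $\mathrm E^*\mathrm A^*$. Its three participants take turns for a fixed number of rounds, and the plant is a tree.

Suppose instead that each message is sent at most once, but that the participants may skip their turns for as long as they like. The only cycles are then rounds in which everybody skips. Plants of this kind are flat but not acyclic, so the results of [1] give a PSPACE bound. Theorem 4 below gives NP.

If we also allow a finished session to restart, the waiting loops become part of a larger cycle. By Theorem 8, $\mathrm E^*\mathrm A^*$ is PSPACE-hard on every shape class that contains the resulting frame.

## IV. Problem Statement

### A. Controllers and Shape Classes

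As in [1], a *controller* is a set $\mathfrak c'\subseteq\mathfrak c$ such that every state has an outgoing transition in $\mathfrak c'\cup\mathfrak u$. The *controller synthesis problem* asks whether there is a controller for which $\langle S,s_{init},\mathfrak c',\mathfrak u,L\rangle\models\varphi$.

We write $\mathrm{CS}[\mathcal X,\mathcal C]$ for this problem with a fixed formula from the fragment $\mathcal X$ and an input plant whose frame is promised to lie in $\mathcal C$. An upper bound holds for every formula of $\mathcal X$. A lower bound holds for some formula of $\mathcal X$, under polynomial-time many-one reductions that produce only frames in $\mathcal C$.

**Definition 2.** A *shape class* is a nonempty class of frames that is closed under isomorphism and the following operations.

- *Pruning:* delete some transitions, give a self-loop to each state left without a successor, and discard the unreachable states.
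- *Subdivision:* replace a transition $(s,t)$, other than a terminal self-loop, by $(s,s')$ and $(s',t)$, where $s'$ is new.
- *Smoothing:* the inverse of subdivision.

A *fork* in a tree is a state with exactly two successors, both of them leaves. The *diamond chain* $D_n$ is the frame
$$s_{init}\to a_1\to b_1\to z_1\to a_2\to\cdots\to a_n\to b_n\to z_n$$
with the additional branches $a_i\to b_i'\to z_i$.

**Definition 3.** A shape class is *flat* if all its frames are flat. It has

- *fans* if it contains trees with arbitrarily many leaves;
- *forks* if it contains trees with arbitrarily many forks;
- *diamonds* if it contains every $D_n$;
- *clocks* if, for every $n$, it contains a flat frame with at least $n$ proper cycles and at least one exit.

**Theorem 1.** *For every shape class $\mathcal C$ and every fragment $\mathcal X$ in Table I, the complexity of $\mathrm{CS}[\mathcal X,\mathcal C]$ is as stated there.*

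A class with forks has fans, so every shape class has exactly one of the seven types. All types occur. Besides the three classes of [1], the frames without branching states have type 1. The acyclic, flat, and arbitrary frames with at most one branching state have types 2, 4, and 6, respectively. We assemble the proof of Theorem 1 at the end of Section VII.

### B. Two Structural Lemmas

A *bypass* of a route $p$ is a simple walk from a state of $p$ to a later state of $p$ that shares no other state and no transition with $p$. Bypasses are *independent* if their interiors are disjoint and the parts of $p$ that they span share no transition.

**Lemma 1.** *For every shape class $\mathcal C$ there is a constant $\kappa$ such that the following hold for all $F\in\mathcal C$.*

*(a) If $\mathcal C$ has no fans, then at most $\kappa$ transitions leave the branching states of $F$.*

*(b) If $\mathcal C$ has no forks, then an out-tree in $F$ has at most $\kappa$ pairwise incomparable states that are branching in $F$.*

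*(c) If $\mathcal C$ has no diamonds, then a route in $F$ has at most $\kappa$ independent bypasses.*

*(d) If $\mathcal C$ has no clocks, and $F$ is flat and has an exit, then $F$ has at most $\kappa$ proper cycles.*

*Proof.* (a) Take a spanning out-tree, and subdivide every non-tree transition that leaves a branching state. Prune everything except the out-tree and the transitions into the new states. In the resulting tree, branching states have kept their out-degrees. If $e$ transitions leave them, the tree has more than $e/2$ leaves.

(b) Given $n$ such states, subdivide two outgoing transitions of each. Keep only the tree routes to the $n$ states and the transitions into the new states. This gives a tree with $n$ forks.

(c) Given $2n$ independent bypasses, keep the second, fourth, and so on, together with the route up to the end of the last one. The result has a common subdivision with $D_n$, so $D_n\in\mathcal C$. Since $D_{n+1}$ can be pruned to $D_n$, only finitely many $D_n$ belong to $\mathcal C$.

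(d) This is the definition. ∎

We do not assume that membership in $\mathcal C$ is decidable. The next lemma shows that reductions can nevertheless find the frames they need.

**Lemma 2.** *Let $\mathcal C$ be a shape class with fans, forks, or clocks. In time polynomial in $n$, one can construct a member of $\mathcal C$ that is, respectively, a tree with at least $n$ leaves, a tree with at least $n$ forks, or a cactus with at least $n$ proper cycles and an exit.*

*Proof.* We describe finitely many explicit sequences $G_1,G_2,\dots$ in which $G_{n+1}\in\mathcal C$ implies $G_n\in\mathcal C$. We show that, for every $n$, some sequence has an $n$-th member that lies in $\mathcal C$ and is of the required kind. One sequence then works for infinitely many $n$, and hence for all $n$.

A *gadget* is a leaf, a fork with its two leaves, or a two-state cycle. Given a rooted graph $K$ and a gadget, form $G_n$ in one of two ways:

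- attach $n$ copies of the gadget to one fixed state of $K$; or
- subdivide one fixed transition of $K$ $n$ times, and attach one copy to each new state.

Each copy is attached by one new transition. We need only graphs $K$ of bounded size. We also use two further sequences. The first is $s_{init}\to u_1\to\cdots\to u_n\to t$ with a self-loop at each $u_i$. The second is $s_{init}\to u_1\rightleftarrows v_1\to\cdots\to u_n\rightleftarrows v_n\to t$. In every sequence, $G_{n+1}$ yields $G_n$ by pruning and smoothing.

Below, "many" means sufficiently many in terms of $n$. For fans or forks, take a tree in $\mathcal C$ with many leaves or forks, mark them, and let $K_0=\{s_{init}\}$.

For clocks, take a flat member with many proper cycles and an exit from a cycle $C$. Subdivide this exit and all proper self-loops. For each non-initial component, keep one incoming transition and prune the others. The result is a cactus with the same number of proper cycles, in which $C$ still has an exit. Mark the entries of its proper cycles. Let $K_0$ consist of the route to $C$, the cycle $C$, and one exit.

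The out-tree of this cactus has either many marked states on one route or many pairwise incomparable marked states. In the first case, keep that route and $n$ of the cycles on it, omitting the first and the last. Choose them so that the route leaves all of them at their entries, or none of them. Smoothing gives a member of one of the two further sequences.

It remains to treat many pairwise incomparable marked states, in all three cases. The routes to them form a tree with many leaves. This tree has a route $q$ such that either the last state of $q$ has many children, or many states of $q$ have a child outside $q$.

These children are pairwise incomparable. At most two of them lie in $K_0$, because two routes cover the states of $K_0$. Discard those. Through each remaining child, keep one route to a marked state, together with the leaf, fork, or cycle at that state. Keep $K_0\cup q$ as well, and prune the rest.

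The graph $K_0\cup q$ is an out-tree with at most three leaves and at most one additional transition. It is therefore a subdivision of a graph $K$ of bounded size that retains the last state of $q$. By the pigeonhole principle, $n$ of the kept branches are attached at one state of $K$, or at distinct states inside one subdivided transition of $K$. Pruning the other branches and smoothing gives $G_n$. ∎

## V. Complexity of Controller Synthesis for Fans and Forks

### A. The Universal Fragment without Forks and Diamonds

Call a controller *minimal* if it keeps no controllable transition at states that have an uncontrollable one, and exactly one transition at every other state. Every controller contains a minimal one.

**Theorem 2.** *Let $\mathcal C$ be a shape class without forks and diamonds. For plants over $\mathcal C$, one can compute in polynomial time a list of controllers such that every minimal controller has the same reachable part as a listed one. Consequently, $\mathrm{CS}[\mathrm A^*,\mathcal C]$ is in P.*

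*Proof.* We first show that there are only polynomially many routes.

Let $e$ leave a branching state. Follow $e$, and then the unique transitions of non-branching states, until a branching state is reached. If this happens, call that state the *target* of $e$ and the walk the *link* of $e$. An interior state of a link determines the target, so links with different targets have disjoint interiors. Let $v_0$ be the first branching state reached from $s_{init}$. For the same reason, the interior of a link whose target is not $v_0$ avoids the route to $v_0$.

Consider a route $p$ that ends in a branching state. Let $v_0,\dots,v_t$ be its branching states, and let $e_i$ be its transition out of $v_i$, for $i<t$. Let $Z$ be the set of states $z$ such that, for some $i<t$, a transition out of $v_i$ has target $z$ and $z\notin\{v_0,\dots,v_{i+1}\}$. For each $z\in Z$, fix such an index $i(z)$ and the corresponding link. We establish three bounds.

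1. *At most $\kappa$ states of $Z$ lie outside $p$.* Adding their links to $p$ gives an out-tree in which they are leaves, and Lemma 1(b) applies.

2. *At most $2\kappa$ states of $Z$ lie on $p$.* Let $J=\{j:v_j\in Z\}$. Join $j\in J$ to $i(v_j)+1$ whenever the latter is in $J$. Since $i(v_j)+1<j$, each element has at most one smaller neighbor. The graph is thus a forest and has an independent set $J'$ with $|J'|\ge|J|/2$. For each $j\in J'$, replace the link of $p$ into $v_j$ by the fixed link from $v_{i(v_j)}$. The result is an out-tree. For $j\in J'$, the state $v_{j-1}$ has lost its outgoing link, and by independence it has gained none. So the out-tree has at least $|J'|$ leaves that are branching in the frame, and $|J'|\le\kappa$.

3. *For at most $\kappa$ indices $i$ does a second transition out of $v_i$ have target $v_{i+1}$.* Following such a transition until it meets the link of $e_i$ gives a bypass. These bypasses are independent, and Lemma 1(c) applies.

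Record $v_t$, the set $Z$, and every $e_i$ that has its target in $Z$ or falls under item 3. This record has $O(\kappa)$ entries, and it determines $p$. Indeed, suppose $p$ is known up to $v_i\ne v_t$. If a recorded transition leaves $v_i$, it is $e_i$. Otherwise, $e_i$ is the only transition out of $v_i$ with a target outside $Z\cup\{v_0,\dots,v_i\}$.

An arbitrary route is determined by its length and, if it has a branching state, its prefix up to the last one and the next transition. Hence there are polynomially many routes. Depth-first search lists them in polynomial time.

Now let $H$ be the reachable part of the plant under a minimal controller, and take a spanning out-tree of $H$. Let $X$ be the set of its states that are branching in the original frame and have no such proper descendant. By Lemma 1(b), $|X|\le\kappa$. Extend the tree route to each state of $X$ by one transition of $H$. Every state of $H$ that is branching in the original frame is left by one of these walks. If it has no uncontrollable transition, this walk uses its only transition in $H$.

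We therefore enumerate all sets of at most $\kappa$ routes, each extended by one transition. For each set, keep its transitions and all uncontrollable transitions. Give every state that still lacks a successor one of its original transitions. Each set yields a controller, and one of these has reachable part $H$.

A universal formula remains true when traces are removed. It thus suffices to check the listed controllers, which takes polynomial time by (F3). ∎

### B. Lower Bounds

**Theorem 3.** *If a shape class $\mathcal C$ has forks, then $\mathrm{CS}[\mathrm A^*,\mathcal C]$ is NP-hard. If it has fans, then $\mathrm{CS}[\mathrm A^*\mathrm E^*,\mathcal C]$ is NP-hard.*

*Proof.* We reduce from $\mathrm{QBF}_0$. As in [1], a variable is identified by a point in time.

**Plant.** By Lemma 2, construct a tree in $\mathcal C$ with at least $n+m$ forks, or at least $3n+m$ leaves, respectively. Let $W$ be its number of states. Subdivide the transition into each leaf $W+n$ times. At times $W+1,\dots,W+n$, each path is now on states that no other path visits. We label these states to obtain:

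- a *literal path* for each literal $x_i$ or $\neg x_i$, which shows $\mathit{pos}$ or $\mathit{neg}$, respectively, at time $W+i$;
- a *term path* for each term, which shows $\mathit{pos}^j$ or $\mathit{neg}^j$ at time $W+i$ if its $j$-th literal is $x_i$ or $\neg x_i$, respectively;
- in the case of fans, a *variable path* for each $x_i$, which shows $\mathit{var}$ at time $W+i$.

For forks, the two literal paths of $x_i$ pass through the $i$-th fork, and the term paths pass through other forks. Only the transitions leaving the first $n$ forks are controllable. Controllers thus select at least one literal of each variable, in all possible ways.

For fans, call the variable and term paths *forced*. Their transitions are uncontrollable, and all others are controllable. Any set of literals can be selected. To do so, take the forced paths and the desired literal paths. At their states keep exactly the transitions that they use, and at all other states keep everything.

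**HyperLTL formula.** Let $\mathit{match}^j(\sigma,\pi)$ say that $\sigma$ shows $\mathit{pos}$ or $\mathit{neg}$ at some time, and that at the first such time $\pi$ shows $\mathit{pos}^j$ or $\mathit{neg}^j$, respectively. Put
$$\varphi_{hit}=\exists\pi\exists\sigma_1\exists\sigma_2\exists\sigma_3.\ \bigwedge_{j=1}^3\mathit{match}^j(\sigma_j,\pi).$$
This says that some term consists of selected literals.

Let $\varphi_{cover}$ say that, for every $\pi$ that shows $\mathit{var}$, some $\sigma$ shows $\mathit{pos}$ or $\mathit{neg}$ at the first time that $\pi$ shows $\mathit{var}$. This says that each variable has a selected literal.

We use $\neg\varphi_{hit}$ for forks and $\varphi_{cover}\wedge\neg\varphi_{hit}$ for fans. An assignment that makes no term true gives a solution, by selecting its true literals. Conversely, choosing one selected literal per variable from a solution gives such an assignment. ∎

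## VI. Complexity of Controller Synthesis for Flat Graphs

### A. Upper Bounds

A path of a flat plant *settles* when it enters the component that it never leaves. Stopping it there and erasing all complete turns around cycles gives a route. The path is determined by this route and by the number of complete turns in each cycle that it leaves. We call these data, with the numbers in binary, its *description*.

Let $\ell$ be a common multiple of the cycle lengths, and cut every path into *chunks* of $\ell$ states. A *run* is a maximal sequence of consecutive equal chunks. Two adjacent chunks are equal unless the path changes its component within their union. A path therefore has finitely many runs. Its last run begins after at most $B$ chunks exactly if the path settles by time $B\ell$.

**Lemma 3.** *Let $\varphi=Q_1\pi_1\ldots Q_r\pi_r.\,\psi$, and take $h$ from (F2). Suppose that every path of a flat plant has at most $R$ runs. Put*
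$$\theta_i=hR^{r-i},\qquad B_i=\theta_0+\cdots+\theta_{i-1}.$$
*For each $j\le r$, the truth of $\varphi$ is unchanged if every $\pi_i$ with $i\le j$ is restricted to the paths that settle by time $B_i\ell$.*

*Proof.* View an $i$-tuple of paths as a sequence of $i$-tuples of chunks, and define its runs in the same way. Write $\bar p\equiv_i\bar q$ if the runs of $\bar p$ and $\bar q$ carry the same chunk tuples in the same order, and corresponding finite runs either have equal lengths or both have length at least $\theta_i$.

*Claim.* If $\bar p\equiv_{i-1}\bar q$ and $p$ is a path, then there is a path $q$ with $(\bar p,p)\equiv_i(\bar q,q)$. If $\bar q$ settles by time $B\ell$, then $q$ can be chosen to settle by time $(B+\theta_{i-1})\ell$.

The runs of $p$ split each run of $\bar p$ into at most $R$ pieces. These pieces are the runs of $(\bar p,p)$. We obtain $q$ from $p$ by changing their lengths, treating each run of $\bar p$ as follows.

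- If it is finite and the corresponding run of $\bar q$ has the same length, change nothing.
- If it is finite and the lengths differ, both are at least $R\theta_i$. Some piece then has length at least $\theta_i$. Shorten every piece longer than $\theta_i$ to length $\theta_i$, so that the total is at most $R\theta_i$. Then lengthen one piece of length $\theta_i$ until the total matches the run of $\bar q$.
- If it is infinite, shorten every finite piece longer than $\theta_i$ to length $\theta_i$.

Only pieces of length at least two are lengthened, and no piece disappears. So $q$ has the same first chunk as $p$, and any two consecutive chunks of $q$ also occur consecutively in $p$. Hence $q$ is a path. The equivalence and the time bound hold by construction, which proves the claim.

By (F2), $\equiv_r$-equivalent tuples agree on $\psi$. By the claim and downward induction, $\equiv_i$-equivalent tuples agree on $Q_{i+1}\pi_{i+1}\ldots Q_r\pi_r.\,\psi$.

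Finally, apply the claim with $\bar q=\bar p$. If the first $i-1$ paths settle by time $B_{i-1}\ell$, then every choice of the $i$-th path is equivalent to one that settles by time $B_i\ell$. We can therefore restrict $Q_1,\dots,Q_j$ one after another. ∎

**Theorem 4.** *On flat plants, controller synthesis is in $\Sigma^p_{k+1}$ for (AE)$k$, $k\ge0$, and in $\Sigma^p_k$ for (EA)$k$, $k\ge1$.*

*Proof.* Guess a controller. The controlled plant is flat. Take $\ell=N!$. A path changes its component fewer than $N$ times, and each change affects at most two pairs of adjacent chunks. Lemma 3 thus applies with $R=2N$. The quantifiers of the first $k$ blocks may therefore range over paths with descriptions of polynomial length. The validity of a description and its settling time can be computed in polynomial time.

We show that, given these descriptions, the last block can be evaluated in deterministic polynomial time. By negating if necessary, assume that it is existential. Take the product of a Büchi automaton for $\psi$ with one copy of the controlled plant for each variable in the block. This automaton has polynomial size. It accepts the word formed by the outer traces exactly if the block has witnesses.

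Cut that word at the at most $rN$ times at which an outer path changes its component. Each part is periodic, with period at most $N^r$. We can thus compute a representation
$$y_1^{n_1}z_1\cdots y_t^{n_t}z_t\,y^\omega$$
with $t\le rN$, words of length at most $N^r$, and binary exponents. Repeated squaring of Boolean transition matrices gives the automaton states reachable on the finite prefix. A graph search decides whether one of them accepts $y^\omega$.

We are left with an existential choice of the controller, followed by $k$ quantifier blocks over polynomially many bits. For (EA)$k$, the choice of the controller merges with the first block. ∎

**Theorem 5.** *Let $\mathcal C$ be a flat shape class without diamonds and clocks. Controller synthesis over $\mathcal C$ is in NP for every fixed formula. It is in P if $\mathcal C$ has no fans. For formulas in $\mathrm E^*\mathrm A^*$, it is in P if $\mathcal C$ has no forks.*

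*Proof.* We again begin by counting routes. Split a route $p$ into *stretches* at its changes of component. A stretch is the only simple walk between its end states. Group the stretches greedily into consecutive *pieces*, each as long as possible subject to being the only simple walk between its end states.

Consider two consecutive pieces, which together lead from $u$ to $v$. By maximality, there is an alternative to the first piece extended by the next stretch. Appending the rest of the second piece, which lies in later components, gives a second simple walk $q$ from $u$ to $v$.

The states of $q$ lie in components between those of $u$ and $v$ in the reachability order. So $q$ meets $p$ only within the two pieces. Following $q$ from its first deviation until it meets $p$ again gives a bypass. Disjoint pairs of consecutive pieces give bypasses in disjoint sets of components, and these are independent. By Lemma 1(c), there are at most $2\kappa+1$ pieces. Their end states determine $p$, so there are polynomially many routes.

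Next we list polynomially many paths that suffice for evaluating the formula under any controller. If the frame has no exit, each path is determined by its route, and we list all paths.

Otherwise, the frame has at most $\kappa$ proper cycles. Let $\ell\le N^{\kappa+1}$ be $N$ times the product of their lengths. The component changes of a path occur in at most $\kappa+1$ groups, each of fewer than $N$ consecutive steps. A group meets at most two chunks, and hence affects at most three pairs of adjacent chunks. Lemma 3 therefore applies with the constant $R=3\kappa+4$, under every controller. We list the paths that settle by time $B_r\ell=O(\ell)$. Each is given by a route and at most $\kappa$ numbers of magnitude $O(\ell)$, so the list has polynomial size.

A tuple of listed paths forms an ultimately periodic word with a prefix and period of polynomial length. On such a word, $\psi$ can be evaluated in polynomial time. We can thus check a given controller in polynomial time, by letting each quantifier range over the listed paths that the controller retains, subject to the time bounds of Lemma 3 in the second case. This proves membership in NP. Without fans, Lemma 1(a) bounds the number of controllers by a constant, which gives P.

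Finally, suppose that $\mathcal C$ has no forks and that the formula is in $\mathrm E^*\mathrm A^*$. Enumerate the tuples of listed paths for the existential variables. For each tuple, declare its transitions uncontrollable, and check the controllers that Theorem 2 lists for the modified plant. Each of them gives a controller of the original plant, so a positive answer is correct.

Conversely, any solution has witnesses among the listed paths. It induces a controller of the plant modified for these witnesses. A minimal controller contained in it retains the witnesses and only removes traces. It is therefore a solution, and the algorithm finds one with the same reachable part. ∎

### B. Lower Bounds

The reductions for acyclic graphs in [1], [2] use a diamond chain together with a separate branch for every clause. A shape class with diamonds need not contain those frames. We use delays to fit the whole construction into the chain.

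**Theorem 6.** *If a shape class $\mathcal C$ has diamonds, then $\mathrm{CS}[(\mathrm{AE})k,\mathcal C]$ is $\Sigma^p_{k+1}$-hard for all $k\ge0$.*

*Proof.* We reduce from $\mathrm{QBF}_k$.

**Plant.** Start with $D_{n+m+1}$, and number its diamonds $0,\dots,n+m$. Put $\Delta=3(n+m+1)$ and $\tau_i=\Delta+3i+2$.

- Lengthen one branch of diamond $0$ by $\Delta$ steps, and label its interior $\mathit{data}$. A path that takes this branch is a *data path*.
- For $x_i\in X_b$, label the two middle states of diamond $i$ with $\{\mathit{pos},\mathit{blk}^b\}$ and $\{\mathit{neg},\mathit{blk}^b\}$. A data path chooses an assignment and shows the value of $x_i$ at time $\tau_i$.
- Assign each term one of the last $m$ diamonds. Lengthen one of its branches by $\tau_n$ steps, and label its interior $\mathit{term}$. A path for which this is the first long branch enters it before time $\Delta$ and is still on it at time $\tau_n$. Label the state it visits at time $\tau_i$ with $\mathit{pos}^j$ or $\mathit{neg}^j$ if the $j$-th literal of the term is $x_i$ or $\neg x_i$, respectively.

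A *term path* is one that shows $\mathit{term}$ but never $\mathit{data}$. At times $\tau_1,\dots,\tau_n$, it displays the term of its first long branch. Only the two transitions that open each diamond of a variable in $X_0$ are controllable.

**HyperLTL formula.** Let $\pi_0,\dots,\pi_k$ range over data paths and $\pi$ over term paths. Put
$$\chi=\exists\pi.\ \bigwedge_{j=1}^3\bigvee_{b=0}^k\Diamond\Big(\mathit{blk}^b_{\pi_b}\wedge\big((\mathit{pos}_{\pi_b}\wedge\mathit{pos}^j_\pi)\vee(\mathit{neg}_{\pi_b}\wedge\mathit{neg}^j_\pi)\big)\Big).$$
Our formula is $\forall\pi_0\forall\pi_1\exists\pi_2\ldots Q_k\pi_k$, followed by $\chi$ for odd $k$ and by $\neg\chi$ for even $k$. It belongs to (AE)$k$.

Every controller retains a term path for each term. Hence $\chi$ says that some term is true when $X_b$ is read from $\pi_b$. A controller leaves a nonempty set of assignments to $X_0$, which can be any singleton, and it leaves all assignments to the other variables. The formula holds exactly if every remaining assignment to $X_0$ satisfies $\forall X_1\ldots Q_kX_k.\,\mu$. So a solution exists exactly if the instance is true. ∎

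Without diamonds, a path cannot store an assignment in its choices of branch. With clocks, it can store one in the time at which it leaves a cycle. We use the encoding by primes of Stockmeyer and Meyer [11].

**Theorem 7.** *If a shape class $\mathcal C$ has clocks, then $\mathrm{CS}[(\mathrm{AE})k,\mathcal C]$ is $\Sigma^p_{k+1}$-hard for all $k\ge1$, and $\mathrm{CS}[\mathrm E^*\mathrm A^*,\mathcal C]$ is NP-hard.*

*Proof.* We reduce from $\mathrm{QBF}_k$. Let $p_i$ be the $i$-th odd prime. A time $t$ *encodes* the assignment in which $x_i$ is true iff $p_i$ divides $t$.

**Plant.** By Lemma 2, construct a cactus in $\mathcal C$ with at least $3n+m+2$ proper cycles and an exit $e$ from a cycle $C$. Fix a cycle $Z_*$ reachable through $e$, possibly a terminal self-loop. Subdivide each transition between components once, and label the new states $\mathit{out}$. Label the new state on $e$ also $\mathit{num}$. Let $W$ be the current number of states. For a cycle $Z$, let $\rho_Z$ be the path that follows the out-tree to $Z$ and stays there.

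Assign distinct proper cycles, other than $C$ and $Z_*$, to the terms, to the variables in $X_0$, and to the literals over $X_0$. Subdivide the return transition of every proper cycle at least $W+n$ times. Label the new states $\mathit{ret}$, and those on $C$ also $\mathit{data}$. Choose the numbers of subdivisions so that:

- the length $|C|$ is a power of two;
- the length of the cycle of a term is divisible by $p_i$ for each of its at most three variables $x_i$.

Polynomial lengths suffice.

For proper $Z$, at times $W+1,\dots,W+n$, the path $\rho_Z$ is in its first pass through the new states of $Z$. We label these states as in Theorem 3, for the variables in $X_0$ only. This turns the assigned paths $\rho_Z$ into literal, variable, and term paths.

Now let $Z$ be the cycle of a term whose $j$-th literal is over $X_b$, with $b\ge1$. For $t\ge W$, give the state $\rho_Z(t)$ the label $\mathit{val}^{j,b}$ iff this literal is true in the assignment encoded by $t$. This is well defined, because the state determines $t$ modulo $|Z|$.

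The *forced* paths are $\rho_C$, $\rho_{Z_*}$, and the variable and term paths. Exactly their transitions are uncontrollable. The $\mathit{ret}$ states of a literal path lie on no forced path and on no other literal path. So, as in Theorem 3, a controller can select any set of literals over $X_0$.

**HyperLTL formula.** Call a path *direct* if it shows $\mathit{ret}$ and never shows $\mathit{out}$ after its first $\mathit{ret}$. The direct paths are exactly the $\rho_Z$ for proper $Z$.

A *data path* is one that shows both $\mathit{data}$ and $\mathit{num}$. It shows $\mathit{num}$ exactly once, at a time $t\ge W$, and thus encodes an assignment. Inserting $a\ge1$ turns around $C$ into $\rho_{Z_*}$ gives a data path that uses only uncontrollable transitions. It shows $\mathit{num}$ at time $t_0+a|C|$, for a fixed $t_0$. Since $|C|$ is coprime to all $p_i$, the Chinese remainder theorem shows that these paths encode all assignments.

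Let $\pi_1,\dots,\pi_k$ range over data paths, and all other trace variables over direct paths. Take $\varphi_{cover}$ and $\mathit{match}^j$ from Theorem 3. Let the universal formula $\varphi_{cons}$ say that the first $\mathit{pos}$ of one path never coincides with the first $\mathit{neg}$ of another. Then $\varphi_{cover}\wedge\varphi_{cons}$ says that the selected literals form an assignment to $X_0$. Put
$$\chi=\exists\pi\exists\sigma_1\exists\sigma_2\exists\sigma_3.\ \bigwedge_{j=1}^3\Big(\mathit{match}^j(\sigma_j,\pi)\vee\bigvee_{b=1}^k\Diamond(\mathit{num}_{\pi_b}\wedge\mathit{val}^{j,b}_\pi)\Big).$$
Every direct path is on its own cycle from time $W$ on. Hence $\chi$ says that some term is true when $X_0$ is given by the selected literals and $X_b$ is read from $\pi_b$. Our formula is
$$\varphi_{cover}\wedge\varphi_{cons}\wedge\forall\pi_1\exists\pi_2\ldots Q_k\pi_k.\ \chi',$$
where $\chi'$ is $\chi$ for odd $k$ and $\neg\chi$ for even $k$. For $k\ge1$, it belongs to (AE)$k$. It holds exactly if the controller selects an assignment to $X_0$ that satisfies $\forall X_1\ldots Q_kX_k.\,\mu$.

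For $\mathrm E^*\mathrm A^*$, take an instance of $\mathrm{QBF}_0$. Build the plant with all its variables placed in $X_1$ and with $X_0$ empty, and use the formula $\exists\pi_1.\,\neg\chi$. ∎

**Corollary 1.** *Let $\mathcal C$ be a flat shape class with diamonds, and fix any quantifier prefix with exactly $k\ge1$ alternations. Controller synthesis over $\mathcal C$ for this prefix is $\Sigma^p_{k+1}$-complete if the prefix starts with $\forall$, and $\Sigma^p_k$-complete if it starts with $\exists$.*

*Proof.* Theorem 4 gives the upper bounds. In Theorem 6 with $k\ge1$, we may identify $\pi_0$ and $\pi_1$, since a data path assigns $X_0$ and $X_1$ independently. The formula then has one quantifier per block. For $k=0$, we may replace $\forall\pi_0$ by $\exists\pi_0$, which gives NP-hardness for the prefix $\exists\forall$. Adding unused quantifiers covers all remaining prefixes. ∎

This applies to the class of all flat frames. It also applies to acyclic frames, where it lowers the $\Sigma^p_2$ bound for $\mathrm E^*\mathrm A^*$ in [1, Theorem 7] to NP.

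## VII. Complexity of Controller Synthesis for Non-flat Graphs

The lower bound of [1] for alternating formulas is inherited from model checking on unrestricted structures. We show that two cycles through one state suffice. Once a first distance can be measured, we iterate the counter construction of [12].

**Theorem 8.** *If a shape class $\mathcal C$ is not flat, then $\mathrm{CS}[(\mathrm{EA})k,\mathcal C]$ and $\mathrm{CS}[(\mathrm{AE})k,\mathcal C]$ are $(k{-}1)$-EXPSPACE-complete for all $k\ge1$. Hardness holds on the subdivisions of one frame with a single branching state, which can be obtained by pruning any non-flat frame.*

*Proof.* For the upper bound, enumerate the controllers and apply (F3).

For the lower bound, fix a deterministic one-tape Turing machine that decides a complete language in space $\exp_{k-1}(g(|w|))$, where $g$ is a polynomial. Given an input $w$, put $M=g(|w|)+|w|+2$.

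**Plant.** Take a frame in $\mathcal C$ with a state $v$ that has two outgoing transitions $e_0,e_1$ inside its component. Keep these two. At every other state that can reach $v$, keep one transition on a shortest walk to $v$. Prune everything else. Every path now reaches $v$ and then performs an arbitrary sequence of two round trips, which start with $e_0$ and $e_1$.

Let $u$ be a constant larger than the lengths of both round trips. Subdivide $e_0$ and $e_1$ so that the lengths become $u$ and $Mu$. The state at offset $1$ from $v$ on the short trip is new. So are the states at offsets $1,u+1,\dots,(M-1)u+1$ on the long trip.

Label all these states $\mathit{tick}$. In addition, let them spell a one-letter word $\alpha$ on the short trip and a word $\beta$ of length $M$ on the long trip. All paths tick at the same times, so by (F1) we may ignore all other times. The trace set is then $\{\alpha,\beta\}^\omega$.

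Let $\alpha=\{a\}$. Let the first letter of $\beta$ be $\beta(0)=\{b\}$. Its other letters contain neither $a$ nor $b$ and are specified below. All transitions are uncontrollable, so synthesis coincides with model checking.

**HyperLTL formula.** *Sets.* The formula begins by existentially choosing the trace $\beta^\omega$, which is the only trace without $a$. Its occurrences of $b$ mark the positions $jM$, and we call position $jM$ *cell* $j$. A trace represents the set of cells at which it shows $b$. Every set of cells is represented by a concatenation of the words $\beta$ and $\alpha^M$. We can therefore quantify over sets of cells and, using singletons, over cells.

*The first distance.* The traces in $\alpha^*(\beta\alpha)^\omega$ are first-order definable: $b$ occurs, and after its first occurrence, each $a$ is followed by $b$ and each $b$ is preceded by $a$. Let $\sigma_x=\alpha^{xM}(\beta\alpha)^\omega$. At cell $x+j$, for $j\ge0$, this trace shows the letter of $\beta\alpha$ with index
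$$jM\equiv-j\pmod{M+1}.$$
It thus shows $b$ at exactly the cells $x,\ x+(M+1),\ x+2(M+1),\dots$

Let $\mathit{Dist}_0(x,y)$ say that some trace in $\alpha^*(\beta\alpha)^\omega$ has its first $b$ at cell $x$, and that $y$ is the next cell at which it shows $b$. This formula has one existential block and expresses $y=x+K_0$, where $K_0=M+1$.

The same calculation shows that $\sigma_0$ displays $\beta(M-1),\dots,\beta(1)$ at cells $2,\dots,M$. We choose these letters to spell the first $M-1$ tape symbols of the initial configuration on $w$, with the state attached to the scanned symbol.

*Larger distances.* Put $K_{i+1}=K_i2^{K_i}$. The formula $\mathit{Dist}_{i+1}(x,y)$ asserts that there are sets of cells $U$ and $V$ with the following properties.

1. We have $x<y$ and $x,y\in U$. The elements of $U$ cut $[x,y)$ into segments. The first segment is disjoint from $V$, and the last is the only one contained in $V$.
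2. For all $x',y'$ with $\mathit{Dist}_i(x',y')$ and $x\le x'<y$:
   - if $x'\in U$, then $y'$ is the next element of $U$;
   - if $y'<y$, then $x'$ and $y'$ differ in their membership in $V$ exactly if all cells before $x'$ in its segment belong to $V$.

Suppose that $\mathit{Dist}_i$ expresses distance $K_i$. The conditions then say that the segments have length $K_i$ and that $V$ writes the numbers $0,1,\dots,2^{K_i}-1$ on them, least significant bit first. Hence $\mathit{Dist}_{i+1}$ expresses distance $K_{i+1}$.

The formula $\mathit{Dist}_i$ occurs negatively, so its leading existential block merges with the universal quantifiers for $x',y'$. All other conditions are first-order over positions. By induction, $\mathit{Dist}_i$ has $i+1$ blocks, the first of which is existential.

*The computation.* Let $K=K_{k-1}\ge\exp_{k-1}(M+1)$. Write each configuration as $\#\#$ followed by $K-2$ tape symbols, which is enough space. Let halting configurations repeat forever, and let $\gamma$ be the concatenation of the successive configurations. There is a fixed function $f$ with
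$$\gamma(x+K+1)=f(\gamma(x),\gamma(x+1),\gamma(x+2))\quad\text{for all }x\ge0.$$
This rule and $\gamma(0),\dots,\gamma(K)$ determine $\gamma$.

The formula existentially chooses $\beta^\omega$, $\sigma_0$, and one set of cells for each symbol. It requires that these sets partition the cells, thereby defining a word $\gamma$, and that an accepting state occurs in $\gamma$. For all $x,y$ with $\mathit{Dist}_{k-1}(x,y)$, it further requires:

- $\gamma(y+1)=f(\gamma(x),\gamma(x+1),\gamma(x+2))$;
- if $x=0$, then cells $0$, $1$, and $y$ carry $\#$, cells $2,\dots,M$ carry the symbols displayed by $\sigma_0$, and the other cells before $y$ are blank.

Cell $M+1$ is the second cell at which $\sigma_0$ shows $b$, so the formula does not depend on $w$. It belongs to (EA)$k$, and it holds exactly if the machine accepts $w$. Its negation gives hardness for (AE)$k$, because $(k{-}1)$-EXPSPACE is closed under complement. ∎

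*Proof of Theorem 1.* The fragment $\mathrm A^*$ is always in NP, by guessing a controller and applying (F3). Theorem 2 places it in P for types 1, 2, 4, and 6. Theorems 3 and 6 give NP-hardness for types 3, 5, and 7.

Theorem 8 gives all remaining entries for types 6 and 7.

For $\mathrm E^*\mathrm A^*$, Theorem 5 gives P for types 1 and 2, and Theorem 4 gives NP for types 3 to 5. Hardness is inherited from $\mathrm A^*$ for types 3 and 5, and follows from Theorem 7 for type 4.

In the last two columns, Theorem 5 gives the upper bounds for types 1 to 3. These fragments contain $\mathrm A^*\mathrm E^*$, so Theorem 3 gives hardness for types 2 and 3. For types 4 and 5, Theorem 4 gives the upper bounds. Theorems 6 and 7 give the lower bounds, using that (AE)$(k{-}1)$ is contained in (EA)$k$. ∎

## VIII. Related Work

The closest work is the analysis of controller synthesis by Bonakdarpour and Finkbeiner [1], together with their studies of model checking [2] and program repair [3]. These papers concern trees, acyclic graphs, and general graphs. We take three ideas from them: identifying a variable with a point in time, representing assignments by diamonds, and letting the controller resolve the outermost block of a QBF. Finkbeiner, Frenkel, and Rohde [15] study second-order hyperproperties on trees and acyclic graphs. The complexity of HyperLTL model checking on unrestricted structures is due to [4]–[6].

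Kuhtz and Finkbeiner [7] identified flatness, which they call weakness, as the boundary between coNP and PSPACE-hardness for LTL model checking. They also obtained lower complexities for frames that reduce to polynomially many path checks. Describing paths by loop counts, and bounding the counts by stuttering, appears in [7] and [14]. In that setting the formula is part of the input, and trace quantifiers do not alternate.

Lemma 3 bounds the loop counts under alternation, by the Ehrenfeucht–Fraïssé method of Ferrante and Rackoff [13]. The encoding by primes in Theorem 7 comes from [11]. The counters in Theorem 8 follow Sistla, Vardi, and Wolper [12], who build on Stockmeyer's yardstick technique. The new step in that proof is to obtain sets, the first distance, and the input from just two cycles.

## IX. Conclusion and Future Work

For memoryless controllers and fixed formulas, five properties of a shape class determine the complexity of controller synthesis in every alternation fragment of HyperLTL, up to polynomial-time reductions. Forks and diamonds make the universal fragment NP-hard. Fans do the same for $\mathrm A^*\mathrm E^*$. On flat classes, diamonds and clocks lead to the levels of the polynomial hierarchy. Two cycles through one state lead to the exponential-space hierarchy.

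A classification for every individual quantifier prefix on all shape classes remains open. The results of [1] for trees show that prefixes with a single universal quantifier can be easier than the fragments containing them. It would also be useful to refine the entries of Table I that lie in P, and to treat classes that are not closed under subdivision.
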